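# Nearly Sharp Bounds on the Number of Model Solves for Hidden Markov Models with Truncated Normal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many evaluations ("solves") of the dynamical and observation maps are needed to estimate bounded state functionals over $k$ steps with root mean square error $\eta$. The state lies in a $d$-dimensional cube, both noises are additive and truncated normal, and error and cost are averaged over data generated by the model. No mixing is assumed, and only solves are counted. The variance bound of Zeng and Anitescu for sequential Monte Carlo corresponds to $k^2/\eta^2$ solves. For autonomous maps of Hölder smoothness $r$, we prove that the optimal number is $(k/\eta^2)^{d/(d+r)}$, up to a logarithmic factor. For bounded measurable maps it has exact order $k/\eta^2$ in the autonomous case and $k^2/\eta^2$ in the time-varying case. The upper bounds cover all bounded path functionals. The lower bounds cover all randomized algorithms and hold already for a functional of the terminal state. They require small $\eta$, $k\ge C\eta^{-2r/d}$, a suitable initial density, and a model class that admits a bistable system. In such a class, a solver tolerance of order $\eta^2/k$ is both necessary and sufficient.

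*Keywords:* Hidden Markov model, truncated normal noise, sequential Monte Carlo methods, surrogate model, lower bound

## 1. Introduction

The material inventory of a chemical plant must be inferred from noisy measurements collected over many production cycles. Each cycle is described by a system of differential equations, so predicting its outcome from one candidate state takes one run of a solver. A slow loss of material becomes visible only in a long record, and for a detailed model the solver runs can dominate the cost of the analysis. *Our question is how fast the number of solves must grow with the length of the record.*

Zeng and Anitescu [1] studied sequential Monte Carlo (SMC) for such systems, with truncated normal noise. For a bounded functional of $k$ states they bounded the asymptotic variance by a multiple of $k$. Error $\eta$ then calls for order $k/\eta^2$ particles, and hence $k^2/\eta^2$ solves. Their argument uses positive lower bounds on the transition and observation densities. Additive truncated noise does not supply these in general, because its support moves with the state. For Lipschitz log densities, they also bounded the bias due to a solver error $t$ by a multiple of $kt$ when $kt$ is small.

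Later work controls the filtering error over long times under stability conditions [2, 3, 4], samples paths exactly [5], or combines several solver accuracies [6]. These methods evaluate the model at every time step. Precomputed approximations avoid this [7, 8]. However, replacing maps of smoothness $r$ in dimension $d$ by interpolants with error $1/k$ takes order $k^{d/r}$ solves [9]. Lower bounds are known for sampling from a single smooth density [10, 11], and a nearly logarithmic lower bound on the number of particles is known for particle methods without lookahead [12]. We know of no earlier matching bounds on the number of solves for the problem of [1].

In this paper we prove the following bounds, up to constants, with $K=k/\eta^2$.

| Maps | Necessary | Sufficient |
|---|---|---|
| Autonomous, smoothness $r>0$ | $K^{d/(d+r)}$ | $(K\log K)^{d/(d+r)}$ |
| Autonomous, bounded measurable | $K$ | $K$ |
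| Time-varying, bounded measurable | $kK$ | $kK$ |

Error and cost are averaged over data from the model, and computation other than solves is not counted. The upper bounds (Theorem 1) need no mixing, ergodicity, or filter stability. The lower bounds (Theorem 2) hold for small $\eta$ and $k\ge C\eta^{-2r/d}$, with a suitable initial density, in any class that has room for two stable operating regimes.

Thus the count $k^2/\eta^2$ suggested by [1] cannot be improved for measurable maps that change with time. Autonomy removes a factor $k$, and any positive smoothness makes the count sublinear in $k$. The linear accumulation of solver error cannot be avoided by any algorithm (Theorem 3).

Several tools are borrowed. Normalized transition kernels on a reusable random grid go back to Rust [13], rejection sampling with a squeeze is classical [14], and Lemma 1 is a form of an inequality of Jayram [15]. The lower bounds use Bakhvalov's random bumps [16, 9]. The main new step is to put independent grids on the odd and the even times and to remove them one after the other. This makes the squared errors add, although the same solves are reused at all times and the system need not forget its past.

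## 2. The Statistical Model and the Cost Model

### 2.1. Hidden Markov Model

We consider the model

$$x_i=M(x_{i-1})+\mu_i,\qquad z_i=H(x_i)+\nu_i,$$

with states in $\mathcal X=[0,1]^d$ and vector observations $z_{0:k}$, where $k\ge1$.

**Assumption 1.** *The variables $x_0,\mu_i,\nu_i$ are independent. Each noise sequence is identically distributed, with a nondegenerate normal law truncated to a bounded box, $\mathcal D_\mu$ or $\mathcal D_\nu$. We have $M(\mathcal X)+\mathcal D_\mu\subset\mathcal X$. The density $p_0$ of $x_0$ is bounded, and it is bounded away from zero on some cube.*

Write $F=(H,M)$ and $w_i=(z_i,x_{i+1})$. Given the past, $w_i$ has density $f(w-F(x_i))$, where $f$ is the density of $(\nu_i,\mu_{i+1})$. The function $f$ vanishes outside $\mathcal D=\mathcal D_\nu\times\mathcal D_\mu$. On $\mathcal D$ it is Lipschitz and bounded away from zero. Vectors are measured in the maximum norm.

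Let $\mathcal F_0$ be the class of measurable maps $F$ that satisfy Assumption 1 and are bounded by $B$. For $r>0$, let $\mathcal F_r\subset\mathcal F_0$ consist of the maps whose derivatives up to order $\lceil r\rceil-1$ are bounded by $B$, those of top order being Hölder with exponent $r-\lceil r\rceil+1$ and constant $B$. All $w_i$ then lie in a fixed bounded box $\mathcal W$. The positive constants $c$ and $C$ may change from line to line. They depend only on the dimensions, $r$, $B$, $p_0$, and the noise laws.

### 2.2. The Problem to Be Solved

For a functional with $|\phi|\le1$, which may also depend on the data, we want to compute

$$I=\mathbb E[\phi(x_{0:k})\mid z_{0:k}].$$

An algorithm knows everything except $F$. A *solve* at $x$ returns $\tilde F(x)$, where $\tilde F$ is a fixed measurable map with $\sup|\tilde F-F|\le t$. We call $t$ the *tolerance*. After projecting each coordinate onto its admissible interval, we may assume that $\tilde F\in\mathcal F_0$. Solve points may be chosen randomly and may depend on the data and on earlier answers.

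An estimate $\hat I$ has *accuracy* $\eta$ on $\mathcal F_r$ if $\mathbb E(\hat I-I)^2\le\eta^2$ for every $F\in\mathcal F_r$ and every such $\tilde F$. Its *cost* is the largest expected number of solves. Both expectations are over the algorithm and over data generated by $F$. In the *time-varying* problem, each step has its own map in $\mathcal F_0$, and a solve evaluates one of these maps at one point.

## 3. The Two-Grid Method

### 3.1. Splitting the Transition Density

Divide $\mathcal X$ into $n$ congruent cubes. Throughout this section $n$ is large and $t$ is small. Put $p(w|x)=f(w-\tilde F(x))$.

If $r>0$, polynomial interpolation on each cube takes $Cn$ solves in all and gives a map $G$ with

$$\sup|G-\tilde F|\le\epsilon:=C(n^{-r/d}+t).$$

In this case we set $\Lambda=\log n$ and

$$p^-(w|x)=\inf_{|u|\le\epsilon}f(w-G(x)-u),\qquad p^+(w|x)=\sup_{|u|\le\epsilon}f(w-G(x)-u).$$

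If $r=0$, we set $\epsilon=\Lambda=1$, $p^-=0$, and $p^+=\|f\|_\infty 1_{\mathcal W}$. In both cases $p^\pm$ are known, and

$$p^-\le p\le p^+,\qquad \int(p^+-p^-)(w|x)\,dw\le C\epsilon. \tag{1}$$

The number $\tau=1-\int p^-(w|x)\,dw$ does not depend on $x$, and $0<\tau\le C\epsilon$. We have $\tau\le1/2$ if $r>0$, and $\tau=1$ if $r=0$.

Attach a label $b\in\{0,1\}$ to the state, write $y=(x,b)$, and define the probability densities

$$\kappa(w|x,0)=\frac{p^-(w|x)}{1-\tau},\qquad \kappa(w|x,1)=\frac{(p-p^-)(w|x)}{\tau}.$$

Only label 1 requires a solve. Label 0 is absent when $r=0$. We have $\kappa(w|y)\le\beta(y)$, where $\beta(x,0)=\|f\|_\infty/(1-\tau)$ and $\beta(x,1)=\|f\|_\infty/\tau$.

### 3.2. Generating Approximate Models from Random Grids

On labelled states, let

$$\lambda=(1-\tau)\,dx\otimes\delta_0+\tau\,dx\otimes\delta_1.$$

A *grid* consists of $n$ independent points, one uniformly distributed in each cube. Take two independent grids. For $j=1,2$, obtain $\lambda^j$ from $\lambda$ by replacing $dx$ in the second term with the empirical measure of grid $j$. Then $\mathbb E\lambda^j=\lambda$, and

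$$\int\beta\,d\lambda=\int\beta\,d\lambda^j\le C. \tag{2}$$

Any choice of $\lambda_0,\dots,\lambda_{k+1}$ from $\{\lambda,\lambda^1,\lambda^2\}$ defines a Markov model. Its initial law is proportional to $p_0(x_0)\lambda_0(dy_0)$. Given $y_i$, the law of $(z_i,y_{i+1})$ is

$$\frac{\kappa(z_i,x_{i+1}|y_i)}{Z_{i+1}(y_i)}\,dz_i\,\lambda_{i+1}(dy_{i+1}), \tag{3}$$

where $Z_{i+1}$ is the normalizer. It equals 1 when $\lambda_{i+1}=\lambda$. For all grids,

$$c\le Z_{i+1}\le C. \tag{4}$$

The upper bound holds because $\tau\kappa\le\|f\|_\infty$. For $r>0$, the lower bound follows from $Z_{i+1}\ge1-\tau$. For $r=0$, it holds because every translate of $\mathcal D_\mu$ inside $\mathcal X$ contains at least $cn$ grid points. The initial normalizer is bounded in the same way.

Let $\mathcal T_1$ and $\mathcal T_2$ be the odd and the even integers in $[0,k]$. We use three laws for $(y_{0:k+1},z_{0:k})$:

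- $P^0$ uses $\lambda$ at all times.
- $P^1$ uses $\lambda^1$ on $\mathcal T_1$, and $\lambda$ elsewhere.
- $P^2$ uses $\lambda^1$ on $\mathcal T_1$, $\lambda^2$ on $\mathcal T_2$, and $\lambda$ at time $k+1$.

When its labels are dropped, $P^0$ is the hidden Markov model with map $\tilde F$. The law $P^2$ is completely known after $2n$ solves at the grid points.

### 3.3. Removing the Grids by Rejection Sampling

A grid changes the law of the states that use it drastically, but we shall see that it hardly changes the joint law of the other variables. We therefore redraw the affected states.

Let $U_j$ denote all the variables except the $y_i$ with $i\in\mathcal T_j$. Fix $i\in\mathcal T_j$ and put $q(x)=\kappa(z_{i-1},x|y_{i-1})$. For $i=0$, put $q=p_0$, use $\|p_0\|_\infty$ in place of $\beta(y_{-1})$, and omit $y_{-1}$ and $z_{-1}$ below. Under $P^{j-1}$ we have $\lambda_i=\lambda$. Define

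$$a=\int\frac{q(x)\,\kappa(w_i|y)}{Z_{i+1}(y)}\,\lambda(dy). \tag{5}$$

As a function of $(z_{i-1},z_i,y_{i+1})$, this is the conditional density of these variables given $y_{i-1}$, with respect to $dz_{i-1}\,dz_i\,\lambda_{i+1}(dy_{i+1})$.

Given $U_j$, the omitted states are independent under $P^{j-1}$, and the law of $y_i$ is proportional to the measure integrated in (5). *Sweep $j$* draws all of them from these laws, by rejection. The part of the measure with label 0 is known and serves as its own envelope. By (4), the part with label 1 lies below the known envelope

$$C\,q(x)\,(p^+-p^-)(w_i|x)\,dx. \tag{6}$$

A proposal with label 0 is accepted at once. A proposal with label 1 is accepted or rejected after one solve.

Once the grid points have been solved, we generate one path as follows.

1. Draw $y_{0:k+1}$ from $P^2(\cdot\,|z_{0:k})$. This uses no solves.
2. Perform sweep 2 and then sweep 1.
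3. Return $x_{0:k}$.

The function $q$ is always known, because every current state with label 1 and index at most $k$ has already been solved. If a conditional law is undefined, or if a sweep needs more than $n$ solves, we abandon the attempt and return a fixed path. The estimate $\hat I$ is the average of $\phi$ over $N$ paths, generated independently with the same grids.

### 3.4. Convergence Results of the Two-Grid Method

We use the Hellinger distance, defined by $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It dominates the total variation distance and does not increase under a Markov kernel. The first lemma is known [15], and Appendix A gives a short proof.

**Lemma 1.** *Let $P$ and $Q$ be laws of a finite sequence. Let $\gamma_i$ be the Hellinger distance between their conditional laws for the $i$th term, given the earlier terms. Then $h^2(P,Q)\le18\,\mathbb E_P\sum_i\gamma_i^2$.*

The next lemma takes the place of a lower bound on the densities.

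**Lemma 2.** *Let $q:\mathcal X\to[0,\beta]$ be measurable, and put*

$$a_0(w)=\int q(x)p(w|x)\,dx,\qquad A(w)=\int q(x)(p-p^-)(w|x)\,dx.$$

*Then $\Psi=A\min\{1,\beta/(na_0)\}$ satisfies $\int\Psi(w)\,dw\le C\beta\epsilon\Lambda/n$.*

*Proof.* By scaling, take $\beta=1$. The function $\Psi$ vanishes outside $\mathcal W$ and is at most $(2/n)A/(a_0+1/n)$. It is therefore enough to show that

$$\int_{\mathcal W}\frac{A}{a_0+1/n}\,dw\le C\epsilon\Lambda. \tag{7}$$

For $r=0$ this follows from $A\le a_0$.

Let $r>0$, and let $\rho$ be the image of $q(x)dx$ under $\tilde F$. Its mass is at most 1, and $a_0(w)\ge c\rho(w-\mathcal D)$. If $w-\tilde F(x)$ lies in $\mathcal D$ at distance more than $2\epsilon$ from the boundary, then $(p-p^-)(w|x)\le C\epsilon$. Hence the integrand in (7) is at most

$$C\epsilon+C\sum_E\frac{\rho(w-E)}{\rho(w-\mathcal D)+1/n},$$

where $E$ ranges over the layers of width $2\epsilon$ along the faces of $\mathcal D$.

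Consider one face, and fix the coordinates of $w$ parallel to it. After a translation and possibly a reflection, its term takes the form

$$\frac{\rho_1[s,s+2\epsilon]}{\rho_1[s,s+L]+1/n}. \tag{8}$$

Here $\rho_1$ is a measure on the line with mass at most 1, $L$ is a side length of $\mathcal D$, and $s$ ranges over a bounded interval. We may assume that $3\epsilon\le L/2$.

Cover the range of $s$ by a bounded number of intervals $[s_0,s_0+L/2]$. For one of them, put $\Phi(s)=\rho_1[s,s_0+L]+1/n$. On that interval, (8) is at most

$$\frac{\Phi(s)-\Phi(s+3\epsilon)}{\Phi(s)}\le\log\Phi(s)-\log\Phi(s+3\epsilon).$$

The integral of the right side telescopes. Since $1/n\le\Phi\le1+1/n$, it is at most $3\epsilon\log(n+1)$. Summing over the intervals and faces and integrating over the remaining coordinates gives (7). $\square$

**Lemma 3.** *For $j=1,2$, let $h_j$ be the Hellinger distance between the laws of $U_j$ under $P^{j-1}$ and $P^j$. Averaged over the grids, $\mathbb Eh_j^2\le Ck\epsilon\Lambda/n$.*

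*Proof.* We first note that, for $i\in\mathcal T_j$ with $i\ge1$,

$$P^{j-1}(y_{i-1}\in dy)\le C\lambda_{i-1}(dy). \tag{9}$$

For $i=1$ this holds because $p_0$ is bounded. For $i\ge2$, the state $y_{i-2}$ is drawn using $\lambda$, so its label is 1 with probability exactly $\tau$. Thus $\mathbb E\beta(y_{i-2})\le C$, and (9) follows from (3) and (4).

Under both laws, $U_j$ is a Markov sequence of blocks $(z_{i-1},z_i,y_{i+1})$ with $i\in\mathcal T_j$. There may be one extra step at either end, and it has the same kernel under both laws. Given $y_{i-1}$, a block has density $a$ under $P^{j-1}$. Under $P^j$, its density with respect to the same measure is proportional to $\hat a$, which is (5) with $\lambda^j$ in place of $\lambda$.

For a unit vector $u$ and a vector $v\ne0$ in $L^2$, we have $\|u-v/\|v\|\|\le2\|u-v\|$. The squared Hellinger distance for the block is therefore at most

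$$4\int(\sqrt a-\sqrt{\hat a})^2\,dz_{i-1}\,dz_i\,\lambda_{i+1}(dy_{i+1}).$$

We average first over grid $j$, on which $P^{j-1}$, $\lambda_{i+1}$, and $Z_{i+1}$ do not depend. Use the notation of Lemma 2, with $\beta=\beta(y_{i-1})$ and $w=w_i$. The difference $\hat a-a$ is the error of stratified sampling for the integral of

$$x\mapsto q(x)(p-p^-)(w_i|x)/Z_{i+1}(x,1).$$

By (4), this function lies in $[0,C\beta]$ and has integral at most $CA$. Consequently

$$\mathbb E|\hat a-a|\le CA,\qquad \mathbb E(\hat a-a)^2\le C\beta A/n.$$

Also $a\ge ca_0$, again by (4). Since $(\sqrt a-\sqrt{\hat a})^2\le\min\{|\hat a-a|,(\hat a-a)^2/a\}$, we obtain

$$\mathbb E(\sqrt a-\sqrt{\hat a})^2\le C\Psi.$$

The function $\Psi$ of $(y_{i-1},z_{i-1},w_i)$ depends on neither grid. By (9), the mean contribution of the block is at most

$$C\,\mathbb E\iint\Big(\int\Psi\,dz_{i-1}\,dz_i\Big)\lambda_{i-1}(dy_{i-1})\,\lambda_{i+1}(dy_{i+1}). \tag{10}$$

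The mean of $\lambda_{i-1}\otimes\lambda_{i+1}$ is $\lambda\otimes\lambda$ unless both factors are $\lambda^1$. In that case it is at most $\lambda\otimes\lambda$ plus a measure of mass $\tau^2/n$, which comes from pairing a grid point with itself.

By Lemma 2 and (2), and because $z_{i-1}$ has bounded range, $\lambda\otimes\lambda$ contributes at most $C\epsilon\Lambda/n$ to (10). For the remaining measure we use

$$\int\Psi\,dz_{i-1}dz_i\le\int A\,dz_{i-1}dz_i\le C\int\kappa(z_{i-1},x|y_{i-1})\,dz_{i-1}dx=C.$$

Its contribution is thus at most $C\tau^2/n\le C\epsilon/n$. There are at most $k+1$ blocks, and Lemma 1 gives the claim. $\square$

**Lemma 4.** *Suppose that $U_j$ is drawn from $P^{j-1}$ and that sweep $j$ is never abandoned. Its expected number of solves, averaged over the grids, is at most $Ck\epsilon$.*

*Proof.* Given $U_j$, the expected number of solves at time $i$ is the mass of the envelope (6) divided by $a$. The block has density $a$, so the denominator cancels when we average over the block. Given $y_{i-1}$, the mean is therefore at most

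$$C\int q(x)(p^+-p^-)(w_i|x)\,dx\,dz_{i-1}\,dz_i\,\lambda_{i+1}(dy_{i+1}).$$

Use $\int q(x)\,dz_{i-1}\le C\beta(y_{i-1})$, and average over $y_{i-1}$ by (9) and (2). Then use $\mathbb E\lambda_{i+1}=\lambda$ and (1). The result is at most $C\epsilon$ for each $i$. $\square$

These lemmas combine to give the upper bounds.

**Theorem 1.** *Let Assumption 1 hold, and let $0<\eta\le1/2$, $K=k/\eta^2$, and $t\le c/K$. For suitable $n$ and $N$, the two-grid method has accuracy $\eta$ on $\mathcal F_r$ for every $\phi$ with $|\phi|\le1$. Its cost is at most*

$$C(K\log K)^{d/(d+r)}\quad\text{if }r>0,\qquad CK\quad\text{if }r=0.$$

*For the time-varying problem the same accuracy is obtained at cost $CkK$.*

*Proof.* Let $P$ be the true law of the states and observations, and let $h_0$ be its Hellinger distance from $P^0$ without labels. Shifting $f$ by at most $t$ changes it by at most $Ct$ in $L^1$, so Lemma 1 gives $h_0^2\le Ckt$. Put $h_*=h_0+h_1+h_2$. By Lemma 3,

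$$\mathbb Eh_*^2\le C\Delta,\qquad \Delta:=kt+k\epsilon\Lambda/n.$$

Fix the grids and, for now, impose no limit on the solves. Undefined steps produce a failure symbol and are assigned infinite cost. Let $Q^2$, $Q^1$, and $Q^0$ be the joint laws of the data and the current path after step 1, after sweep 2, and after sweep 1.

The laws $Q^2$ and $P^2$ differ only in the law of the data. The data belong to both $U_1$ and $U_2$, so $h(Q^2,P^2)\le h_*$. Sweep $j$ depends only on $U_j$, and it carries the law of $U_j$ under $P^{j-1}$ to $P^{j-1}$ itself. Writing subscripts for marginals, we get

$$h(Q^{j-1},P^{j-1})\le h\big(Q^j_{U_j},P^{j-1}_{U_j}\big)\le h(Q^j,P^j)+h_j. \tag{11}$$

All the distances in (11) are thus at most $2h_*$, and so is $h(Q^0,P)$ once labels are dropped. The laws $Q^0$ and $P$ have the same data marginal. Hence

$$\mathbb E\,h^2\big(Q^0(\cdot|z_{0:k}),P(\cdot|z_{0:k})\big)\le C\Delta. \tag{12}$$

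We now restore the limit. For any two laws and any function $0\le\chi\le n$,

$$\mathbb E_Q\chi\le2\,\mathbb E_{Q'}\chi+2n\,h^2(Q,Q').$$

Let $\chi$ be the conditional mean, given $U_j$, of the number of solves in sweep $j$ truncated at $n$. By (11) and Lemma 4, its mean in the actual run is at most $Ck\epsilon+Cn\Delta\le Cn\Delta$. Each path therefore costs at most $Cn\Delta$ solves on average. By Markov's inequality, it is abandoned with probability at most $C\Delta$.

Given the data and the grids, the $N$ returned paths are independent and have a common law. By (12) and the bound on abandonment, the total variation distance from this law to the posterior has mean square at most $C\Delta$. Thus

$$\mathbb E(\hat I-I)^2\le1/N+C\Delta,\qquad \text{cost}\le Cn(1+N\Delta).$$

Take $N=\lceil2/\eta^2\rceil$ and $t\le1/(C_0K)$. Let $n$ be the smallest $d$th power above $(C_0K\log K)^{d/(d+r)}$, or above $C_0K$ if $r=0$. For a large constant $C_0$ we have $C\Delta\le\eta^2/2$, which proves the autonomous bounds.

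Autonomy was used only to reuse the solves at the grid points. In the time-varying problem we repeat these solves at each time, at cost $Ckn$. $\square$

## 4. Lower Bounds for All Algorithms

In this section we assume that one side of $\mathcal D_\mu$ is shorter than $1/2$, and that $B$ exceeds a constant determined by $r$ and $\mathcal D_\mu$. The cube $\mathcal X$ then contains two disjoint closed boxes $u_1+\mathcal D_\mu$ and $u_2+\mathcal D_\mu$.

### 4.1. Two Test Systems

Call $i$ an *exceedance* if the first coordinate of $z_i$ is larger than that of every point of $\mathcal D_\nu$. Let $J$ be the number of exceedances.

*The bistable system.* Put $R_j=u_j+\mathcal D_\mu$. Let $M$ be smooth, with values in the segment from $u_1$ to $u_2$, and equal to $u_j$ on $R_j$. Let $p_0$ be the equal mixture of the laws of $u_1+\mu_1$ and $u_2+\mu_1$. The functional is $\phi=1\{x_k\in R_1\}$.

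*The memoryless system.* Let $M\equiv u_1$, and let $x_0$ have the law of $u_1+\mu_1$, so that the states are independent. Cut $u_1+\mathcal D_\mu$ into two boxes $R_1$ and $R_2$ of equal probability. Let $\phi$ indicate that $x_i\in R_1$ at more than half of the exceedances. This functional depends on the data.

In both systems, a state conditioned to lie in $R_j$ has a smooth positive density on that box. Its successive conditional distribution functions define a smooth map $T_j:R_j\to[0,1]^d$, which sends its law to the uniform law and the boundary to the boundary [17].

Divide $[0,1]^d$ into an even number $m$ of congruent cubes. Let $\psi$ be a nonzero smooth function with $0\le\psi\le1$, supported in the open unit cube, and let $\psi_\alpha$ be its copy rescaled to cube $\alpha$. From now on $\epsilon=cm^{-r/d}$. For $\theta\in\{\pm1\}^m$, put

$$H_\theta=\epsilon\,e_1\sum_{\alpha:\,\theta_\alpha=1}\psi_\alpha\circ T_1\quad\text{on }R_1,$$

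where $e_1$ is the first coordinate vector. On $R_2$, use the same formula with $T_2$ and a fixed sign vector of sum zero. Elsewhere, put $H_\theta=0$. Derivatives of order $l$ are $O(\epsilon m^{l/d})$, so $(H_\theta,M)\in\mathcal F_r$ when $c$ is small. A solve reveals at most one sign, and we grant it the sign of the cube it visits.

Let $g$ be the density of $\nu_i$, and define

$$g_\epsilon(z)=\int_{[0,1]^d}g(z-\epsilon\psi(s)e_1)\,ds,\qquad \bar g=\frac{g_\epsilon+g}{2},\qquad \zeta=\frac{g_\epsilon-g}{g_\epsilon+g}.$$

Write $\bar\theta=m^{-1}\sum_\alpha\theta_\alpha$. An observation has density $\bar g$ given $x_i\in R_2$, and density $\bar g(1+\bar\theta\zeta)$ given $x_i\in R_1$.

Under $\bar g$ we have $|\zeta|\le1$ and $\mathbb E\zeta=0$. An exceedance has probability at least $c\epsilon$, and $\zeta=1$ there. Moreover, $\mathbb E\zeta^2\le\int|g_\epsilon-g|\le C\epsilon$. Hence

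$$c\epsilon\le\mathbb E\zeta^2\le C\epsilon. \tag{13}$$

Put $\zeta_i=\zeta(z_i)$ and $\ell(u)=\sum_{i=0}^k\log(1+u\zeta_i)$. Let $L_\theta$ be the density of the data with respect to $\bar g^{\otimes(k+1)}$, and let $I_\theta$ be the posterior mean of $\phi$. For the bistable system,

$$L_\theta=\frac{1+e^{\ell(\bar\theta)}}2,\qquad I_\theta=\frac{e^{\ell(\bar\theta)}}{1+e^{\ell(\bar\theta)}}. \tag{14}$$

For the memoryless system,

$$L_\theta=e^{\ell(\bar\theta/2)},\qquad I_\theta=\Pr\Big\{\mathrm{Bin}\Big(J,\frac{1+\bar\theta}{2+\bar\theta}\Big)>\frac J2\Big\}. \tag{15}$$

### 4.2. The Number of Solves

**Theorem 2.** *Under the assumptions of this section, let $\eta\le c$ and $k\ge C\eta^{-2r/d}$, and let the solves be exact. Take $p_0$ and $\phi$ from either test system. Every algorithm with accuracy $\eta$ on $\mathcal F_r$ has cost at least*

$$c\,(k/\eta^2)^{d/(d+r)}.$$

*In the time-varying problem, where $r=0$, the cost is at least $ck^2/\eta^2$ for the $p_0$ and $\phi$ of the bistable system.*

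*Proof.* Put $v=(k+1)\mathbb E\zeta^2$ and $\delta^2=v/m$. We claim that if $v$ is large and $\delta$ is small, then cost at most $m/1000$ forces a mean square error of at least $c\delta^2$ for some $\theta$.

Let $\bar P$ be the law under which $\theta$ is uniform, the data have law $\bar g^{\otimes(k+1)}$ independently of $\theta$, and the algorithm is run on $(H_\theta,M)$. Obtain $\theta'$ by redrawing the signs that were not revealed. Given everything seen by the algorithm, including its own randomness, $\theta$ and $\theta'$ are independent and identically distributed. The true mean square error, averaged over $\theta$, is therefore

$$\bar{\mathbb E}\big[L_\theta(\hat I-I_\theta)^2\big]\ge\tfrac14\,\bar{\mathbb E}\big[\min(L_\theta,L_{\theta'})(I_\theta-I_{\theta'})^2\big]. \tag{16}$$

Let $S=\sum\zeta_i$ and $V=\sum\zeta_i^2$. Each of

$$\sqrt m\,|\bar\theta|,\qquad \sqrt m\,|\bar\theta'|,\qquad |S|/\sqrt v,\qquad \sqrt{V/v}$$

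has second moment 1. Let $E_1$ be the event that all four are at most 100, so that $\bar P(E_1^c)\le0.0004$. On $E_1$, for $|u|\le100/\sqrt m$,

$$|\ell(u)-uS|\le u^2V\le C\delta^2,\qquad |\ell(u)|\le C\delta\le1. \tag{17}$$

In particular, $L_\theta,L_{\theta'}\ge1/3$ on $E_1$.

Let $E_2$ be the event that $|S|\ge\sqrt v/2$, that $J\ge cv$, and that at most $m/2$ signs are revealed. We bound the three conditions separately.

- Since $\bar{\mathbb E}S^4\le3v^2+v\le4v^2$, the Paley–Zygmund inequality gives the first condition probability at least $9/64$.
- The variable $J$ is binomial with mean of order $v$. For small $c$ and large $v$, the second condition fails with probability at most $1/64$.
- Under the true law, the third condition fails with probability at most $0.002$. Since $L_\theta\ge1/3$ on $E_1$, it fails under $\bar P$ with probability at most $0.0064$.

Thus $\bar P(E_2)\ge0.1$.

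The event $E_2$ is determined by what the algorithm sees. Given this information, on $E_2$, the difference $\bar\theta-\bar\theta'$ is a sum of at least $m$ independent signs, each multiplied by $1/m$. By the Paley–Zygmund inequality, its modulus is at least $1/(2\sqrt m)$ with conditional probability at least $3/16$. Hence the event

$$E_1\cap E_2\cap\{|\bar\theta-\bar\theta'|\ge1/(2\sqrt m)\}$$

has probability at least $0.01$. We show that $|I_\theta-I_{\theta'}|\ge c\delta$ on this event.

For the bistable system, (17) gives $|\ell(\bar\theta)-\ell(\bar\theta')|\ge\delta/4-C\delta^2\ge\delta/8$. Both values of $\ell$ lie in $[-1,1]$, so (14) gives the bound.

For the memoryless system, the derivative of $\Pr\{\mathrm{Bin}(J,s)>J/2\}$ with respect to $s$ is

$$J\Pr\{\mathrm{Bin}(J-1,s)=\lfloor J/2\rfloor\}.$$

By Stirling's formula, this is at least $c\sqrt J$ when $|s-1/2|\le1/(4\sqrt J)$. Since $J\le V$, both $|\bar\theta|\sqrt J$ and $|\bar\theta'|\sqrt J$ are at most $C\delta$. The two success probabilities in (15) therefore lie in this range. They differ by at least $|\bar\theta-\bar\theta'|/9$, so $|I_\theta-I_{\theta'}|\ge c\sqrt{J/m}\ge c\delta$.

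The claim now follows from (16). By (13), $\delta^2$ has order $km^{-1-r/d}$. Choose $m$ of order $(k/\eta^2)^{d/(d+r)}$, with a constant small enough that $c\delta^2>\eta^2$. Then $\delta\le C\eta$ is small. Also $v=m\delta^2$ has order $(k\eta^{2r/d})^{d/(d+r)}$, which is large by hypothesis. Accuracy $\eta$ therefore requires cost above $m/1000$.

For the time-varying problem, take $r=0$ and give each time $i$ its own independent sign vector $\theta^i$. Formula (14) holds with $\ell=\sum_i\log(1+\bar\theta^i\zeta_i)$. In particular $L_\theta\ge1/2$, and (16) still applies. Put $\delta^2=(k+1)/m$, and suppose that the cost is at most $c_1km$ for a small constant $c_1$.

The mean of $J$ now has order $k$. With $\bar P$-probability at least $1/2$, at least $ckm$ signs belonging to exceedances thus remain unrevealed. In that case $\sum_i\zeta_i(\bar\theta^i-\bar\theta'^i)$ is conditionally a weighted sum of independent signs with variance at least $c\delta^2$. Its modulus is at least $c\delta$ with conditional probability at least $3/16$.

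Both $\sum_i(\bar\theta^i)^2$ and $(\sum_i\zeta_i\bar\theta^i)^2$ have mean at most $\delta^2$, and the same is true for $\theta'$. Outside an event of probability $0.01$, all four are at most $C\delta^2$. For small $\delta$, both values of $\ell$ then lie in $[-1,1]$ and are within $C\delta^2$ of their linear parts. As before, the mean square error is at least $c\delta^2$. Taking $m$ to be a small multiple of $k/\eta^2$ proves the last assertion. $\square$

Some averaging over the data is unavoidable in Theorem 1. In the bistable system, place a single bump in one of the $2m$ cubes, and take a record that contains an exceedance. Then $I$ is 1 or 0 according to the box that holds the bump. Deciding this takes order $m$ solves, and $m$ can be arbitrarily large for fixed $k$.

### 4.3. The Solver Tolerance

**Theorem 3.** *Under the assumptions of this section, take $p_0$ and $\phi$ from the bistable system, and let $0<t\le c$. For every algorithm, whatever its cost, there are a map $F\in\mathcal F_r$ and a solver of tolerance $t$ such that*

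$$\Pr\{|\hat I-I|\ge1/4\}\ge c\min\{1,kt\}.$$

*Proof.* Compare two models with the bistable map $M$. In the first, $H=0$. In the second, $H$ is smooth with $|H|\le t$, and it equals $te_1$ on $R_1$ and 0 on $R_2$. In both models, let the solver report $H=0$.

The event $x_0\in R_2$ has probability $1/2$. On this event, the data and $\hat I$ have the same joint law in the two models. In the first model $I=1/2$. In the second, $I=0$ as soon as some $z_i$ lies outside $\mathcal D_\nu+te_1$. Given $x_0\in R_2$, this happens with probability at least $1-(1-ct)^{k+1}$. When it does, $\hat I$ is at distance at least $1/4$ from one of the two values. $\square$

For small $\eta$, accuracy $\eta$ therefore requires $t\le C\eta^2/k$. By Theorem 1, a tolerance of this order suffices.

## 5. Conclusion

We have bounded the number of solves needed for posterior estimation under additive truncated normal noise, on average over data from the model. For long records, small error, and classes that admit a bistable system, the bounds match up to constants for measurable maps and up to a logarithmic factor for Hölder maps. The quadratic count associated with SMC is optimal for time-varying measurable maps. For autonomous Hölder maps the optimal count is sublinear, even without mixing. In the worst case over the class, a terminal functional is as hard as any path functional, up to the same logarithmic factor.

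Two questions remain. We do not know whether the factor $(\log K)^{d/(d+r)}$, which comes from Lemma 2, is necessary. We have also not bounded the arithmetic needed to sample from the explicit model $P^2$ and from the envelopes. The results therefore concern systems whose solves dominate the cost, and their constants depend on the dimension.

## Appendix A. Proof of Lemma 1

Let $p_i$ and $q_i$ be the conditional densities of the $i$th term under $P$ and $Q$, and put $Y_i=\sqrt{q_i/p_i}-1$. Under $P$, given the earlier terms, $Y_i$ has mean $-\gamma_i^2/2$ and second moment at most $\gamma_i^2$. Put $\Gamma=\mathbb E_P\sum\gamma_i^2$. The martingale sum $X=\sum(Y_i+\gamma_i^2/2)$ has mean zero and second moment at most $\Gamma$. We claim that

$$\prod_i(1+Y_i)\ge1+X-\frac{X^2}4-\frac12\sum_i\gamma_i^2-8\sum_iY_i^2. \tag{A.1}$$

If every $Y_i\ge-1/2$, then $\log(1+Y_i)\ge Y_i-Y_i^2$, and (A.1) follows from $e^u\ge1+u$. Otherwise $8\sum Y_i^2\ge2$. Since $X-X^2/4\le1$, the right side of (A.1) is then nonpositive, while the left side is nonnegative.

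The mean of the left side is $1-h^2(P,Q)/2$, and the mean of the right side is at least $1-9\Gamma$. Hence $h^2(P,Q)\le18\Gamma$. $\square$
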